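\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{Approximating Cost-Driven Task Offloading with and without the
One-Sided Communication Assumption: An Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cost-driven offloading places each task of an application on the edge or in
the cloud so as to minimize a sum of nonnegative computation and communication
costs. Guo, Lin, Xu and Li proposed the \emph{communication assumption}, that a
link costs no more inside the cloud than across the partition, as the boundary
of polynomial solvability. In this one-sided form the assumption does not imply
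submodularity. We show that its effect is to change the best approximation
ratio from $\alpha$ to $2\alpha/(\alpha+1)$, up to a doubling of the number of
tasks. Our main result is the lower bound: a $2\alpha/(\alpha+1)$-approximation
on $2n$ tasks under the assumption yields, with polynomially many calls, an
$\alpha$-approximation on $n$ tasks without it. Here $\alpha$ may grow with
$n$, and no complexity hypothesis is used. A matching reduction in the other
direction also allows latency constraints. Hence the ratio
$2-\Omega(1/\sqrt{\log n})$ is achievable under the assumption in randomized
polynomial time, while $2-\omega(1/\sqrt{\log n})$ would improve the
$O(\sqrt{\log n})$ bound for Min 2CNF Deletion and Min UnCut. The same
equivalence holds between weighted Min Horn-2SAT Deletion and weighted Min 2CNF
Deletion. Lastly, at the loss of a factor two in $\alpha$, we extend the lower
bound to other linear assumptions that admit cut costs.
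\end{abstract}

\section{Introduction}

Applications such as autonomous driving and video analytics consist of many
communicating tasks. Some must run on edge servers to meet their deadlines, and
the others may run either there or in the cloud. The cost of a task depends on
its side, and the cost of a link between two tasks depends on the sides of
both. A link therefore has four costs $(l^1,l^2,l^3,l^4)$, for edge to edge,
edge to cloud, cloud to edge and cloud to cloud. The offloading problem asks
for a placement of minimum total cost.

The problem is NP-hard, so it is natural to exploit the fact that networks
inside a data center are cheap to use. Guo \textit{et al.}~\cite{guo} formalized
this as the communication assumption $l^4\le l^2,l^3$, and stated that it makes
the objective submodular and the problem polynomially solvable. Their argument
also needs $l^1\le l^2,l^3$. With this two-sided condition, which appears in
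their worked example, their conclusion is correct. With the one-sided condition
of their definition, or the variant $l^4\le l^1,l^2,l^3$ of their abstract, the
problem contains Vertex Cover (Section~\ref{sec:examples}).

In this paper, we ask how much the one-sided assumption helps. It does reduce
the approximation ratio to~$2$. We show that every improvement below~$2$,
however slowly it vanishes with the number of tasks, amounts to an
approximation algorithm for the problem with no assumption at all, and we
determine the exact relation between the two ratios.

\subsection{Related Work}

Du \textit{et al.}~\cite{du} introduced the model with four costs per link and
proved it NP-hard. Guo \textit{et al.}~\cite{guo} proved NP-hardness for
symmetric costs and added latency constraints. When $l^1+l^4\le l^2+l^3$ on
every link, a minimum cut solves the problem exactly~\cite{kz}. For general
costs, the standard lower bound is the roof dual of Hammer, Hansen and
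Simeone~\cite{hhs}.

With arbitrary nonnegative costs, offloading is weighted Min 2CNF Deletion,
which includes Min UnCut. The best ratio we know of for either problem is
$O(\sqrt{\log n})$, due to Agarwal \textit{et al.}~\cite{acmm}. Every constant
ratio is NP-hard under the Unique Games Conjecture~\cite{kkmo}. Recent preprints
of OpenAI remove the conjecture from this statement~\cite{oaiuncut} and prove
that Vertex Cover is NP-hard to approximate within any constant
below~$2$~\cite{oaivc}.

Several special cases of the communication assumption have been studied. Hassin
and Levin~\cite{hl} gave a $2$-approximation for generalized vertex cover, where
$l^4\le l^2=l^3\le l^1$; see also~\cite{pp}. The case $l^4=0$ is Min Horn-2SAT
Deletion, for which Guruswami and Zhou~\cite{gz} obtained the ratio~$2$. For
Vertex Cover, Karakostas~\cite{kar} obtained $2-\Omega(1/\sqrt{\log n})$.
Manurangsi and Trevisan~\cite{mt} obtained the ratios $2-1/O(\alpha)$ for Vertex
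Cover and $O(\alpha)$ for Min 2CNF Deletion within the same running time.

The closest result is that of Chleb\'ik and Chleb\'ikov\'a~\cite{cc}, who turned
an $\alpha$-approximation for Min 2CNF Deletion into a
$2\alpha/(\alpha+1)$-approximation for Vertex Cover. Our upper bound combines
their idea with roof duality, and our main theorem goes in the opposite
direction. For constant ratios, Ene, Vondr\'ak and Wu~\cite{evw} showed that the
integrality gap of the basic linear program becomes Unique Games hardness for
every Min-CSP that contains the cut predicate. That is another route to
constant thresholds such as those in Corollary~\ref{cor:threshold}, but it does
not concern ratios that tend to the threshold as $n$ grows.

Our lower bound uses three known tools: the implication graph on literals, as
in~\cite{acmm}; the use of an approximation algorithm as a separation oracle, as
in Carr and Vempala~\cite{cv}; and rounding by repeated sampling of partial
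assignments, as in Kleinberg and Tardos~\cite{kt}.

\subsection{Our Contributions}

All costs are nonnegative, and the assumption is always the one-sided one. Our
results are as follows.

\begin{itemize}
\item A $\frac{2\alpha(n)}{\alpha(n)+1}$-approximation under the communication
assumption yields an $\alpha(2n)$-approximation without it, for every
nondecreasing $\alpha\ge1$. This holds even if the given algorithm only handles
acyclic task graphs with zero intra-cloud costs and no latency constraints
(Theorem~\ref{thm:main}).

\item An $\alpha(n)$-approximation without the assumption yields a
$\frac{2\alpha(n)}{\alpha(n)+1}$-approximation with it, also under latency
constraints (Theorem~\ref{thm:upper}). Thus the lower bound is tight up to the
replacement of $n$ by $2n$.

\item Every linear assumption (Definition~\ref{def:linear}) has a parameter
$\gamma$ for which the upper bound holds with ratio
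$(\gamma+(1-\gamma)/\alpha)^{-1}$. If $\gamma<1$ and the link $(0,1,0,0)$ is
allowed, the lower bound holds with $2\alpha(2n)$ in place of $\alpha(2n)$. If
the link $(0,1,1,0)$ is allowed instead, it holds for Min UnCut
(Theorem~\ref{thm:general}). For example, add $l^1\le\kappa l^2,\kappa l^3$ to
the communication assumption, for a rational $\kappa\ge1$. Given
\cite{oaiuncut} and $\mathrm P\ne\mathrm{NP}$, the best constant ratio is then
$2\kappa/(\kappa+1)$.
\end{itemize}

To our knowledge, no converse to the implication of~\cite{cc} was known for
Min Horn-2SAT Deletion or for offloading, even up to a constant factor in
$\alpha$. To avoid losing such a factor, we let a linear program divide the
weight of each clause between its two implications, and we prove a rounding
inequality that fits this division (Lemma~\ref{lem:round}).

\section{Preliminaries}

An instance of \emph{Offloading} consists of the following data, as
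in~\cite{guo}.
\begin{itemize}
\item A set $V=\{v_1,\dots,v_n\}$ of tasks, and a set $T\subseteq V$ of
latency-constrained tasks that must run on the edge.
\item Computation costs $(w_i^{edg},w_i^{cld})$ for each task, including any
cost of transferring it.
\item Directed links between distinct tasks. A link from $v_i$ to $v_j$ has a
tuple $(l^1,l^2,l^3,l^4)$, whose entries are paid when $(v_i,v_j)$ is placed at
$(edg,edg)$, $(edg,cld)$, $(cld,edg)$ and $(cld,cld)$, respectively.
\end{itemize}
Costs are nonnegative rationals written in binary. The total cost of a placement
$X$ is $C(X)$, and its minimum is $\OPT$. Reversing a link exchanges $l^2$ and
$l^3$. Links on the same pair of tasks can therefore be merged, by giving them
one direction and adding their tuples. We do this without further mention.

\begin{defn}[\cite{guo}]
An instance satisfies the \emph{communication assumption} if $l^4\le l^2,l^3$ on
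every link. The problem on such instances is \emph{Offloading-LCCA}, and its
case $T=\emptyset$ is \emph{Offloading-CommA}.
\end{defn}

\begin{defn}\label{def:linear}
A \emph{linear assumption} is a fixed cone $K\subseteq\mathbb R_{\ge0}^4$ that is
defined by finitely many rational homogeneous linear inequalities and is
invariant under exchanging $l^2$ and $l^3$. A \emph{$K$-instance} has all its
tuples in $K$. We set
\begin{equation}\label{eq:gamma}
\gamma(K)=\max\Bigl\{\tfrac{s+t}{2}:\ s,t\in[0,1],\ \
sl^1+tl^4\le l^2+l^3\text{ for all }l\in K\Bigr\},
\end{equation}
and for $\gamma\in[0,1]$ and $\alpha\ge1$ we set
\[
\phi_\gamma(\alpha)=\Bigl(\gamma+\frac{1-\gamma}{\alpha}\Bigr)^{-1}.
\]
\end{defn}

For the communication assumption, the tuple $(1,0,0,0)$ forces $s=0$, and
$(s,t)=(0,1)$ is feasible. Hence $\gamma=1/2$, and
$\phi_{1/2}(\alpha)=2\alpha/(\alpha+1)$.

Throughout, $\alpha(n)\ge1$ is a nondecreasing function of the number of tasks,
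and an approximation runs in polynomial time. Our reductions are deterministic
and need not know $\alpha$. They also apply to randomized algorithms that meet
their ratio with probability at least $1/2$: repeat each call polynomially often
and keep the cheapest answer.

A task that is forced to one side, by $T$ or by an infinite computation cost as
in~\cite{guo}, can be deleted. Its links become computation costs of its
neighbors, and a nonnegative constant is dropped from the objective. A ratio for
the smaller instance is also valid for the original one. So, when approximating
an instance, we may assume that no task is forced.

Read ``on the edge'' as ``true''. Each entry of a tuple is then the penalty for
violating one clause with two literals, and each computation cost is the penalty
for violating a unit clause. Thus Offloading is weighted Min 2CNF Deletion. Only
$l^4$ belongs to a non-Horn clause, so the case $l^4=0$ is weighted Min
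Horn-2SAT Deletion. Min UnCut is the case with zero computation costs and all
tuples equal to $(1,0,0,1)$. The following two results are used only in the
corollaries.
\begin{itemize}
\item[(A)] Weighted Min 2CNF Deletion on $n$ variables has a randomized
$O(\sqrt{\log n})$-approximation~\cite{acmm}.
\item[(B)] For every fixed $c>1$, approximating Min UnCut within $c$ is
NP-hard~\cite{oaiuncut}.
\end{itemize}

\section{Hardness of Approximating Offloading-CommA}

In this section we prove the main theorem and then extend it to other linear
assumptions.

\begin{thm}\label{thm:main}
If Offloading-CommA has a $\frac{2\alpha(n)}{\alpha(n)+1}$-approximation, then
Offloading has an $\alpha(2n)$-approximation. It suffices that the given
algorithm works on acyclic task graphs with $l^4=0$ on every link.
\end{thm}

We first use the given algorithm to place some of the tasks at a low price. We
then combine polynomially many such partial placements into a complete one.

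\subsection{The Transformation}

Fix an instance $I$ of Offloading with $n\ge1$ tasks, none of them forced. Scale
its costs to integers, and let $k$ be its optimum.

A \emph{literal} $a$ is a task together with a side, and $\bar a$ is the same
task with the other side. A \emph{partial placement} $P$ is a set of literals
with no pair $a,\bar a$. It \emph{decides} the tasks of its literals, and it is a
placement if it decides every task. The cost of a placement has the form
\[
C(X)=\sum_{e=(a,b)\in F}c_e\,[a\in X\text{ and }b\in X],
\]
where $[\cdot]$ is the indicator and $F$ has one \emph{term} for each nonzero
cost entry. For a computation cost $a=b$. For a communication cost, $a$ and $b$
belong to different tasks.

For a term $e=(a,b)$ and any set $Y$ of literals, define
\[
d_e(Y)=[a\in Y,\ \bar b\notin Y],\qquad d'_e(Y)=[b\in Y,\ \bar a\notin Y].
\]
Given \emph{prices} $\theta=(\theta_e,\theta'_e)_{e\in F}$ and \emph{rewards}
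$\lambda\in\mathbb R^n_{\ge0}$, write
\[
\theta(Y)=\sum_{e\in F}\bigl(\theta_ed_e(Y)+\theta'_ed'_e(Y)\bigr),\qquad
\lambda(P)=\sum_{i:\,P\text{ decides }v_i}\lambda_i,\qquad
\Lambda=\sum_{i=1}^n\lambda_i .
\]
A partial placement $P$ is \emph{profitable} if $\theta(P)<\lambda(P)$. We use
two sets of prices:
\[
\Theta_1=\{\theta\ge0:\ \theta_e+\theta'_e=c_e\text{ for all }e\},\qquad
\Theta_2=\{\theta:\ \theta_e=\theta'_e=c_e\text{ for all }e\}.
\]
For a placement $X$ we have $d_e(X)=d'_e(X)=[a,b\in X]$. Hence
\begin{equation}\label{eq:full}
\theta(X)=h\,C(X)\qquad\text{for }\theta\in\Theta_h,\ h\in\{1,2\}.
\end{equation}

For rational $\theta\in\Theta_1$ and $\lambda\ge0$, construct an instance
$J(\theta,\lambda)$ as follows.
\begin{itemize}
\item Tasks: for each literal $a$ of $v_i$, add a task $u_a$ with computation
costs $(0,\lambda_i)$.
\item Consistency links: for each $v_i$, with literals $a$ and $\bar a$, join
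$u_a$ to $u_{\bar a}$ by a link with tuple $(2\Lambda,0,0,0)$.
\item Implication links: for each term $e=(a,b)$, add a link from $u_a$ to
$u_{\bar b}$ with tuple $(0,\theta_e,0,0)$, and a link from $u_b$ to
$u_{\bar a}$ with tuple $(0,\theta'_e,0,0)$.
\end{itemize}
This instance has $2n$ tasks, $T=\emptyset$, and $l^4=0$ on every link. Directing
all links along a fixed order of the tasks makes it acyclic.

\begin{lem}\label{lem:oracle}
Under the hypothesis of Theorem~\ref{thm:main}, there is a polynomial-time
procedure that, given rational $\theta\in\Theta_1$ and $\lambda\ge0$, either
returns a profitable partial placement or gives up. It gives up only if
$\Lambda\le\alpha(2n)\,k$.
\end{lem}

\begin{proof}
Identify a placement of $J(\theta,\lambda)$ with the set $Y$ of literals $a$ for
which $u_a$ is on the edge. The implication links cost exactly $\theta(Y)$. If
$Y$ contains a pair $a,\bar a$, then a consistency link costs $2\Lambda$.
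Otherwise $Y$ is a partial placement of $I$, and its cost in $J$ is
\begin{equation}\label{eq:Jcost}
\theta(Y)+2\Lambda-\lambda(Y).
\end{equation}
By \eqref{eq:full} and \eqref{eq:Jcost}, an optimal placement of $I$ costs
$k+\Lambda$ in $J$.

Run the given algorithm on $J$. If its output $Y$ costs less than $2\Lambda$,
then $Y$ is a partial placement, and it is profitable by \eqref{eq:Jcost}. We
return it. Otherwise we give up. In that case, with $\alpha=\alpha(2n)$,
\[
2\Lambda\le\frac{2\alpha}{\alpha+1}(k+\Lambda),
\]
which rearranges to $\Lambda\le\alpha k$.
\end{proof}

\subsection{Combining Partial Placements}

Let $y=(y_P)$ be nonnegative weights on partial placements. For a property
$\mathcal E$, let $y(\mathcal E)$ be the total weight of the partial placements
that have it. Put $y(d_e)=\sum_Py_Pd_e(P)$, and likewise for $d'_e$. Define
\[
\val(y)=\sum_{e\in F}c_e\max\{y(d_e),\,y(d'_e)\}.
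\]
We call $y$ a \emph{cover} if $y(P\text{ decides }v_i)\ge1$ for every $i$.

\begin{lem}\label{lem:round}
From an explicitly listed rational cover $y$, a placement $X$ with
$C(X)\le\val(y)$ can be computed in deterministic polynomial time.
\end{lem}

\begin{proof}
Draw partial placements independently, with probabilities proportional to $y$.
Give each task its side in the first draw that decides it. Almost surely this
produces a placement $X$. For a literal $a$ of $v_i$,
\begin{equation}\label{eq:f}
f_a:=\Pr[a\in X]=\frac{y(a\in P)}{y(P\text{ decides }v_i)}\le y(a\in P).
\end{equation}
We claim that each term $e$ is paid with probability at most
$\max\{y(d_e),y(d'_e)\}$. If $e=(a,a)$, then $d_e(P)=[a\in P]$, and the claim is
\eqref{eq:f}.

Now let $e=(a,b)$, where $a$ belongs to $v_i$ and $b$ to $v_j\ne v_i$. Set
\begin{align*}
q&=y(a,b\in P), & N&=y(P\text{ decides }v_i\text{ or }v_j),\\
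q_a&=y(a\in P,\ P\text{ does not decide }v_j), &
q_b&=y(b\in P,\ P\text{ does not decide }v_i),
\end{align*}
and $M=\max\{q_a,q_b\}$. Then $y(d_e)=q+q_a$ and $y(d'_e)=q+q_b$, so the claimed
bound is $q+M$. Condition on the first draw that decides $v_i$ or $v_j$. Since
later draws are independent of it,
\begin{equation}\label{eq:pair}
\Pr[a,b\in X]=\frac{q+q_af_b+q_bf_a}{N}.
\end{equation}
By \eqref{eq:f} and inclusion--exclusion,
\[
f_a+f_b\le y(a\in P)+y(b\in P)=y(a\in P\text{ or }b\in P)+q\le N+q.
\]
Moreover, $N\ge y(P\text{ decides }v_j)+q_a\ge1+q_a$, and symmetrically
$N\ge1+q_b$. So $N\ge1+M$, and
\[
\Pr[a,b\in X]\le\frac{q+M(N+q)}{N}=M+q\,\frac{1+M}{N}\le M+q.
\]
This proves the claim, and hence $\mathbb E\,C(X)\le\val(y)$.

To derandomize, let $\Phi(Q)$ be the expected final cost when the process starts
from a partial placement $Q$. Each term is then paid with probability $0$, $1$,
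$f_a$, $f_b$ or \eqref{eq:pair}, according to what $Q$ has decided. Thus $\Phi$
is computable in polynomial time. If $Q$ is not a placement, then $\Phi(Q)$ is
the $y$-weighted average of $\Phi$ over the extensions of $Q$ by one draw that
decides a new task. Start from $Q=\emptyset$ and always take such an extension
with the least $\Phi$. After at most $n$ steps we have a placement of cost at
most $\Phi(\emptyset)\le\val(y)$.
\end{proof}

\begin{lem}\label{lem:search}
Let $h\in\{1,2\}$, and let $\beta\ge0$ be a number that need not be known.
Suppose that a polynomial-time procedure, given rational $\theta\in\Theta_h$ and
$\lambda\ge0$, either returns a profitable partial placement or gives up, and
that it gives up only if $\Lambda\le\beta$. Then a placement of $I$ of cost at
most $\beta$ can be computed in polynomial time.
\end{lem}

\begin{proof}
We first give a test that, for an integer $Z\ge1$, either establishes
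$Z\le\beta$ or finds a placement of cost less than $Z$. Consider the polytopes
\begin{align*}
B_Z&=\{(\theta,\lambda):\ \theta\in\Theta_h,\ \lambda\ge0,\ \Lambda=Z\},\\
D_Z&=\{(\theta,\lambda)\in B_Z:\ \lambda(P)\le\theta(P)
\text{ for every partial placement }P\}.
\end{align*}
Each defining constraint has polynomial encoding length. Given a separation
oracle, the ellipsoid method finds a point of such a polytope or declares it
empty in polynomial time, whether or not it is
full-dimensional~\cite[Ch.~6]{gls}.

Run this method on $D_Z$. At a query point outside $B_Z$, return a violated
constraint of $B_Z$. At a query point in $B_Z$, call the procedure; a profitable
$P$ is a violated constraint of $D_Z$. If the procedure gives up, stop and
conclude that $Z\le\beta$. The same conclusion holds if the method finds a point
of $D_Z$, because the procedure must give up there.

Otherwise the method declares $D_Z$ empty after receiving a family $\mathcal P$
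of polynomially many partial placements. The same run is valid for the polytope
cut out of $B_Z$ by the constraints of $\mathcal P$ alone, so that polytope is
empty too. As $B_Z$ is nonempty and compact,
\[
\min_{(\theta,\lambda)\in B_Z}\ \max_{P\in\mathcal P}\
\bigl(\lambda(P)-\theta(P)\bigr)>0.
\]
By the minimax theorem, some probability vector $\pi$ on $\mathcal P$ satisfies
$\sum_P\pi_P\lambda(P)>\sum_P\pi_P\theta(P)$ for all $(\theta,\lambda)\in B_Z$.
Let $p=\min_i\pi(P\text{ decides }v_i)$. Since $\theta$ and $\lambda$ vary
independently in $B_Z$,
\[
Zp>\max_{\theta\in\Theta_h}\sum_{e\in F}
\bigl(\theta_e\pi(d_e)+\theta'_e\pi(d'_e)\bigr)\ge\val(\pi).
\]
For $h=1$, the last step puts all of $c_e$ on the larger of $\pi(d_e)$ and
$\pi(d'_e)$. For $h=2$, it bounds their maximum by their sum. Thus $p>0$, and
$\pi/p$ is a cover of value less than $Z$. Minimizing $\val$ over the covers
supported on $\mathcal P$ is a linear program of polynomial size. We solve it and
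apply Lemma~\ref{lem:round}, which gives a placement of cost less than $Z$.

Now maintain integers $Z_0<Z_1$ such that $Z_0\le\beta$ and a placement of cost
less than $Z_1$ is known. Initially $Z_0=0$ and $Z_1=1+\sum_ec_e$. Testing the
rounded midpoint replaces one of the two. After polynomially many tests,
$Z_1=Z_0+1$. Costs are integers, so the known placement costs at most
$Z_0\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:search}, with $h=1$ and $\beta=\alpha(2n)\,k$, to the
procedure of Lemma~\ref{lem:oracle}.
\end{proof}

The lower bound does not depend on computation being cheaper on the edge. If one
latency-constrained task is added to $J$, the computation costs $(0,\lambda_i)$
can be replaced by links with tuple $(0,\lambda_i,\lambda_i,0)$ from that task.
All computation costs are then zero.

\subsection{Other Linear Assumptions}

The consistency links above have an unbounded ratio of intra-edge to
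inter-partition cost. The next theorem shows that, up to a factor two in
$\alpha$, such links are not needed.

\begin{thm}\label{thm:general}
Let $K$ be a linear assumption with $\gamma=\gamma(K)<1$. Suppose that
$K$-instances with $T=\emptyset$ have a $\phi_\gamma(\alpha(n))$-approximation.
\begin{itemize}
\item[(1)] If $(0,1,0,0)\in K$, then Offloading has a $2\alpha(2n)$-approximation.
\item[(2)] If $(0,1,1,0)\in K$, then Min UnCut has a $2\alpha(2n)$-approximation.
\end{itemize}
\end{thm}

We replace the consistency links by the following gadget.

\begin{lem}\label{lem:gadget}
There is a $K$-instance on two tasks in which the two placements that separate
the tasks cost exactly $\gamma$, and the other two cost at least~$1$.
\end{lem}

\begin{proof}
The cone $K$ has finitely many rational generators, so \eqref{eq:gamma} is a
finite linear program. It is feasible and bounded. Its dual is
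\[
\min\bigl\{w+w'+l^2+l^3:\ w,w'\ge0,\ l\in K,\
w+l^1\ge\tfrac12,\ w'+l^4\ge\tfrac12\bigr\}.
\]
Take a rational optimal solution. Give both tasks the computation costs $(w,w')$,
and join them by a link with tuple $(2l^1,\,l^2+l^3,\,l^2+l^3,\,2l^4)$. This
tuple is the sum of $l$ and its reversal, so it lies in $K$. Separating the tasks
costs $w+w'+l^2+l^3=\gamma$. The other placements cost $2(w+l^1)\ge1$ and
$2(w'+l^4)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $I$ and $k$ be as before, let $\theta\in\Theta_2$, and let $\lambda\ge0$ be
rational. Build an instance $J'$ with the tasks $u_a$ and the implication links
defined above. In place of the earlier computation costs and consistency links,
put on the two tasks that come from $v_i$ a copy of the gadget, scaled by
$\lambda_i/(1-\gamma)$.

In case (1), $J'$ is a $K$-instance. In case (2), $I$ is a Min UnCut instance, so
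its terms come in pairs $(a,b),(\bar a,\bar b)$ with coefficient~$1$. The four
implication links of a pair merge into two links with tuple $(0,1,1,0)$, one on
$\{u_a,u_{\bar b}\}$ and one on $\{u_b,u_{\bar a}\}$. So $J'$ is again a
$K$-instance. By \eqref{eq:full},
\begin{equation}\label{eq:optJ}
\OPT(J')\le2k+\frac{\gamma\Lambda}{1-\gamma}.
\end{equation}

Run the given algorithm on $J'$, and let $Y$ be the set of literals that it puts
on the edge. Then $P=\{a\in Y:\bar a\notin Y\}$ is a partial placement. Put
$z_a=[a\in Y]-[\bar a\in Y]$, which also equals $[a\in P]-[\bar a\in P]$. For a
term $e=(a,b)$ we have $d_e(Y)\ge[a\in Y]-[\bar b\in Y]$ and
$d'_e(Y)\ge[b\in Y]-[\bar a\in Y]$. Therefore
\[
d_e(Y)+d'_e(Y)\ge\max\{0,z_a+z_b\}=d_e(P)+d'_e(P).
\]
For the equality, note that both sides are $2$ if $z_a=z_b=1$, are $1$ if
$\{z_a,z_b\}=\{0,1\}$, and are $0$ otherwise. Since $\theta_e=\theta'_e$, it
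follows that $\theta(Y)\ge\theta(P)$.

The gadget of $v_i$ costs $\lambda_i/(1-\gamma)-\lambda_i$ if $P$ decides $v_i$,
and at least $\lambda_i/(1-\gamma)$ otherwise. Hence $Y$ costs at least
$\theta(P)-\lambda(P)+\Lambda/(1-\gamma)$. If $P$ is profitable, return it.
Otherwise give up. In that case \eqref{eq:optJ} gives, with $\alpha=\alpha(2n)$,
\[
\Bigl(\gamma+\frac{1-\gamma}{\alpha}\Bigr)\frac{\Lambda}{1-\gamma}
\le2k+\frac{\gamma\Lambda}{1-\gamma},
\]
that is, $\Lambda\le2\alpha k$. Lemma~\ref{lem:search} with $h=2$ and
$\beta=2\alpha k$ finishes the proof.
\end{proof}

\section{A Matching Algorithm for Latency-Constrained Offloading}

In this section we give the reduction in the other direction, combine the two
directions, and close with examples.

\subsection{The Cost above the Linear Relaxation}

\begin{thm}\label{thm:upper}
Let $K$ be a linear assumption and $\gamma=\gamma(K)$. If Offloading has an
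$\alpha(n)$-approximation, then $K$-instances with arbitrary $T$ have a
$\phi_\gamma(\alpha(n))$-approximation. In particular, Offloading-LCCA then has a
$\frac{2\alpha(n)}{\alpha(n)+1}$-approximation.
\end{thm}

The theorem follows from the next lemma, whose first part is roof
duality~\cite{hhs}.

\begin{lem}\label{lem:roof}
Given a $K$-instance with no forced task, one can compute in polynomial time a
number $L$, an Offloading instance $R$ on the same task graph, and a placement
$X_0$, such that
\begin{itemize}
\item[(1)] $C(X)=L+C_R(X)$ for every placement $X$, where $C_R$ is the cost in
$R$;
\item[(2)] $\gamma\,C(X_0)\le L$.
\end{itemize}
\end{lem}

\begin{proof}
Consider the linear program with a probability vector $\mu_i$ on the two sides
for each task, and a probability vector $\mu_{ij}$ on the four pairs of sides,
with marginals $\mu_i$ and $\mu_j$, for each link. It minimizes the expected
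cost, and has the form $\min\{g^{\top}\mu:A\mu=\mathbf b,\ \mu\ge0\}$, where $g$
lists the cost entries. Placements are its integral points. Let $L$ be its value
and let $\nu$ be an optimal dual solution. Then $g'=g-A^{\top}\nu\ge0$, and
$g^{\top}\mu=L+g'^{\top}\mu$ for every feasible $\mu$. Taking the entries of $g'$
as the costs of $R$ proves (1).

At every vertex of this program, all entries of the vectors $\mu_i$ lie in
$\{0,\frac12,1\}$~\cite{hhs,padberg}. Compute an optimal vertex, and call $v_i$
\emph{fractional} if $\mu_i=(\frac12,\frac12)$. Let $X^{edg}$ and $X^{cld}$ follow
$\mu$ on the other tasks, and put all fractional tasks on the edge and in the
cloud, respectively. Let $(s,t)$ attain \eqref{eq:gamma}. We claim that
\begin{equation}\label{eq:mix}
\tfrac s2\,C(X^{edg})+\tfrac t2\,C(X^{cld})\le L.
\end{equation}

A task, or a link with at most one fractional end, contributes to $L$ the average
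of its costs in $X^{edg}$ and $X^{cld}$. As $s,t\le1$, this is at least its
contribution to the left side. A link with two fractional ends has
$\mu_{ij}=(\xi,\frac12-\xi,\frac12-\xi,\xi)$ for some $\xi\in[0,\frac12]$. It
contributes
\[
\xi(l^1+l^4)+(\tfrac12-\xi)(l^2+l^3)\ge\tfrac12(sl^1+tl^4)
\]
to $L$, because both $l^1+l^4$ and $l^2+l^3$ are at least $sl^1+tl^4$. This proves
\eqref{eq:mix}. The cheaper of $X^{edg}$ and $X^{cld}$ satisfies (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Delete the forced tasks and apply Lemma~\ref{lem:roof}. The optimum of $R$ is
$\OPT-L$. So the given algorithm, run on $R$, finds a placement $X_1$ with
$C(X_1)\le L+\alpha(\OPT-L)$, where $\alpha=\alpha(n)$. Let $X$ be the cheaper of
$X_0$ and $X_1$. Then
\[
\frac{C(X)}{\phi_\gamma(\alpha)}
=\Bigl(1-\frac1\alpha\Bigr)\gamma\,C(X)+\frac{C(X)}{\alpha}
\le\Bigl(1-\frac1\alpha\Bigr)L+\frac L\alpha+(\OPT-L)=\OPT.\qedhere
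\]
\end{proof}

\subsection{Consequences}

\begin{cor}
Offloading-LCCA has a randomized $(2-\Omega(1/\sqrt{\log n}))$-approximation. If
Offloading-CommA has a $(2-\omega(1/\sqrt{\log n}))$-approximation, then Min 2CNF
Deletion and Min UnCut have $o(\sqrt{\log n})$-approximations.
\end{cor}

\begin{proof}
Write $2\alpha/(\alpha+1)=2-2/(\alpha+1)$. The first statement follows from (A)
and Theorem~\ref{thm:upper}. The ratio in the second corresponds to some
$\alpha(n)=o(\sqrt{\log n})$. Its running maximum is nondecreasing and still
$o(\sqrt{\log n})$, so Theorem~\ref{thm:main} applies.
\end{proof}

Instances with $l^4=0$ satisfy the communication assumption, and they are the
only ones used in Theorem~\ref{thm:main}. We therefore also obtain an equivalence
between two classical problems.

\begin{cor}
An $\alpha(n)$-approximation for weighted Min 2CNF Deletion on $n$ variables
gives a $\frac{2\alpha(n)}{\alpha(n)+1}$-approximation for weighted Min Horn-2SAT
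Deletion. The latter gives an $\alpha(2n)$-approximation for weighted Min 2CNF
Deletion.
\end{cor}

\begin{cor}\label{cor:threshold}
Let $K$ be a linear assumption with $(0,1,1,0)\in K$, and let $\gamma=\gamma(K)$.
If $\gamma>0$, then $K$-instances have a deterministic $1/\gamma$-approximation.
By (B), unless $\mathrm P=\mathrm{NP}$, they have no deterministic approximation
with a constant ratio $1\le r<1/\gamma$, where $1/0=\infty$.
\end{cor}

\begin{proof}
Lemma~\ref{lem:roof} gives the algorithm, since $L\le\OPT$. If
$1\le r<1/\gamma$, then $\gamma<1$ and $r=\phi_\gamma(\alpha)$ for a constant
$\alpha\ge1$. Theorem~\ref{thm:general}(2) would turn an $r$-approximation into a
$2\alpha$-approximation for Min UnCut.
\end{proof}

\subsection{Examples}\label{sec:examples}

\subsubsection{Failure of submodularity}
Take two tasks with zero computation costs and one link with tuple $(3,1,1,1)$, so
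that $l^4\le l^1,l^2,l^3$. Let $\Gamma(S)$ be the cost when $S$ is the set of
tasks in the cloud. Then
\[
\Gamma(\{v_1\})+\Gamma(\{v_2\})=2<4=\Gamma(\emptyset)+\Gamma(\{v_1,v_2\}),
\]
so $\Gamma$ is not submodular. The submodularity proof in~\cite[Theorem~7]{guo}
ends with two sums and treats the second by analogy with the first. The terms of
the second sum are differences between an inter-partition cost and $l^1$, and this
is where $l^1\le l^2,l^3$ is needed.

To encode Vertex Cover on $n$ vertices, give each vertex the computation costs
$(0,1)$ and each edge of the graph the tuple $(n+1,0,0,0)$. An optimal placement
puts a minimum vertex cover in the cloud. So hardness for constant ratios
below~$2$ already follows from~\cite{oaivc}. Theorem~\ref{thm:main} also covers
ratios that tend to~$2$.

\subsubsection{Bounded intra-edge costs}
For a rational $\kappa\ge1$, let $K_\kappa$ be defined by $l^4\le l^2,l^3$ and
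$l^1\le\kappa l^2,\kappa l^3$. The pair $(s,t)=(1/\kappa,1)$ is feasible in
\eqref{eq:gamma}. The tuple $(\kappa,1,1,1)$ forces $\kappa s+t\le2$, which with
$t\le1$ gives $s+t\le1+1/\kappa$. Hence
\[
\frac1{\gamma(K_\kappa)}=\frac{2\kappa}{\kappa+1},
\]
and Corollary~\ref{cor:threshold} identifies this as the best constant ratio. The
computation is unchanged if we also require $l^2=l^3$ and $l^4\le l^1$. The case
$\kappa=1$ is the two-sided condition under which the algorithm of~\cite{guo} is
exact. For every $\kappa>1$, the threshold is strictly larger than~$1$.

\subsubsection{Why the prices must vary}
Take a term $e=(a,b)$ on two tasks and $0<\delta<1$. Give the partial placements
$\{a\}$, $\{\bar a,b\}$ and $\{\bar b\}$ the weights $\delta$, $1-\delta$ and
$\delta$. This is a cover with $y(d_e)=\delta$ and $y(d'_e)=0$. By
\eqref{eq:pair}, the sampling process pays the term with probability
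$\delta(1-\delta)/(1+\delta)$. For small $\delta$ this is nearly twice the average
of $y(d_e)$ and $y(d'_e)$. So our analysis would lose a factor two if each $c_e$
were split equally, which is why Theorem~\ref{thm:main} optimizes over $\Theta_1$.

\section{Conclusion}

We determined the effect of the one-sided communication assumption on the
approximability of offloading with nonnegative costs. Up to a doubling of the
number of tasks, the ratio $2\alpha/(\alpha+1)$ is achievable with the assumption
exactly when the ratio $\alpha$ is achievable without it, and latency constraints
make no difference. Two questions remain. We do not know whether the factor two in
Theorem~\ref{thm:general} can be removed. We also do not know whether
Theorem~\ref{thm:main} holds with Vertex Cover in place of Offloading-CommA, since
our transformation relies on implication links that may be violated at a price.

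\begin{thebibliography}{99}

\bibitem{guo} L.~Guo, J.~Lin, X.~Xu, and P.~Li, ``Algorithmics and complexity of
cost-driven task offloading with submodular optimization in edge-cloud
environments,'' arXiv:2411.15687, 2024.

\bibitem{du} M.~Du, Y.~Wang, K.~Ye, and C.~Xu, ``Algorithmics of cost-driven
computation offloading in the edge-cloud environment,'' \emph{IEEE Trans.
Computers}, vol.~69, 2020.

\bibitem{kz} V.~Kolmogorov and R.~Zabih, ``What energy functions can be minimized
via graph cuts?'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~26, 2004.

\bibitem{hhs} P.~L. Hammer, P.~Hansen, and B.~Simeone, ``Roof duality,
complementation and persistency in quadratic 0--1 optimization,'' \emph{Math.
Programming}, vol.~28, 1984.

\bibitem{acmm} A.~Agarwal, M.~Charikar, K.~Makarychev, and Y.~Makarychev,
``$O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion,
and directed cut problems,'' in \emph{Proc. STOC}, 2005.

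\bibitem{kkmo} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell, ``Optimal
inapproximability results for MAX-CUT and other 2-variable CSPs?'' \emph{SIAM J.
Comput.}, vol.~37, 2007.

\bibitem{oaiuncut} OpenAI, ``Constant-factor hardness of Min-UnCut,'' preprint,
github.com/openai/math, September 2026.

\bibitem{oaivc} OpenAI, ``The factor-two hardness threshold for Vertex Cover,''
preprint, github.com/openai/math, September 2026.

\bibitem{hl} R.~Hassin and A.~Levin, ``The minimum generalized vertex cover
problem,'' \emph{ACM Trans. Algorithms}, vol.~2, 2006.

\bibitem{pp} P.~Pandey and A.~P. Punnen, ``The generalized vertex cover problem
and some variations,'' arXiv:1708.03703, 2017.

\bibitem{gz} V.~Guruswami and Y.~Zhou, ``Tight bounds on the approximability of
almost-satisfiable Horn SAT and exact hitting set,'' \emph{Theory of Computing},
vol.~8, 2012.

\bibitem{kar} G.~Karakostas, ``A better approximation ratio for the vertex cover
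problem,'' \emph{ACM Trans. Algorithms}, vol.~5, 2009.

\bibitem{mt} P.~Manurangsi and L.~Trevisan, ``Mildly exponential time
approximation algorithms for vertex cover, uniform sparsest cut and related
problems,'' arXiv:1807.09898, 2018.

\bibitem{cc} M.~Chleb\'ik and J.~Chleb\'ikov\'a, ``Minimum 2SAT-DELETION:
Inapproximability results and relations to Minimum Vertex Cover,'' \emph{Discrete
Applied Math.}, vol.~155, 2007.

\bibitem{evw} A.~Ene, J.~Vondr\'ak, and Y.~Wu, ``Local distribution and the
symmetry gap: Approximability of multiway partitioning problems,'' in \emph{Proc.
SODA}, 2013; arXiv:1503.03905.

\bibitem{cv} R.~Carr and S.~Vempala, ``Randomized metarounding,'' \emph{Random
Structures \& Algorithms}, vol.~20, 2002.

\bibitem{kt} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for
classification problems with pairwise relationships: Metric labeling and Markov
random fields,'' \emph{J. ACM}, vol.~49, 2002.

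\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{padberg} M.~Padberg, ``The Boolean quadric polytope: Some
characteristics, facets and relatives,'' \emph{Math. Programming}, vol.~45, 1989.

\end{thebibliography}

\end{document}
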